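# ON THE STATIONARITY OF INDIVIDUAL AGENTS IN DISTRIBUTED RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonconvex guarantees for distributed random reshuffling (D-RR) shrink the step-size $\alpha$ with the spectral gap of the weight matrix $W$, and bound the gradient at the average iterate. We ask how stationary the agents' own iterates are when $\alpha$ is not tied to the gap. We consider $L$-smooth losses with bounded variance, $m$ samples per agent, a common starting point, a positive definite $W$, and a constant $\alpha\le 1/(8mL)$. Apart from an additive heterogeneity term, we prove that the usual reshuffling bound acquires only one network term, which is small unless $I-W$ has an eigenvalue of order $\alpha L$. On vertex-transitive networks, this term is proportional to the largest eigenvalue not exceeding $8\alpha L$. A lower bound with identical local objectives matches it, up to constants in front and in the threshold, for step-sizes up to the usual tuned one and after a logarithmic burn-in. As a consequence, weakening a link can improve the worst-case error of the agents while worsening that of their average.

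***Index Terms***— distributed optimization, random reshuffling, nonconvex optimization, spectral gap, lower bounds

## 1. INTRODUCTION

We study a network of $n\ge2$ agents, each holding $m\ge2$ smooth and possibly nonconvex losses, that seeks to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\frac1m\sum_{j=1}^m f_{i,j}(x).\tag{1}$$

Random reshuffling (RR) visits the samples in a fresh random order in each of $T$ epochs. On one machine, it drives the squared gradient norm to $\mathcal O(1/T+1/(mT^2)^{1/3})$ [1]. Versions with a server are analyzed in [2]. The decentralized methods D-RR [3] and GT-RR [4] interleave RR steps with averaging over neighbors, and Sharma, Li and Joshi [5] give rates for them that improve with $n$.

The nonconvex rates in [3, 4, 5] concern $|\nabla f(\bar x)|^2$, where $\bar x$ is the average iterate, and they blow up as the spectral gap $1-\lambda$ tends to zero. However, no agent holds $\bar x$. The authors of [5] therefore also consider $\frac1n\sum_i|\nabla f(x_i)|^2$, which they bound by the first quantity plus the consensus error. In their experiments, which use the same step-sizes on different graphs, only the second quantity appears to depend on the network. This suggests that stationarity of the agents is the harder goal, and that it needs consensus. We examine this through two questions.

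1. Can the agents be nearly stationary when the step-size is too large for the network to keep them in consensus?
2. At a given step-size, which networks are the worst for the agents?

Work on decentralized SGD does not answer these questions. The analyses in [6, 7] go beyond the spectral gap, but [6] treats convex problems, and the nonconvex bound in [7] retains a term proportional to $1/(1-\lambda)$. A gap-free bound for identical convex objectives is also proved in [7], with the remark that the average can fail to be stationary without convexity. The closest work is that of Zeng and Yin [8], who allow large steps in deterministic decentralized gradient descent. They prove stationarity for a penalized objective, and relate it to (1) through a consensus bound of order $\alpha/(1-\lambda)$.

**Table 1:** Nonconvex bounds for identical local objectives, with problem constants omitted. Here $\mathcal R=\frac1T+(\frac{V}{m^2T^2})^{1/3}$, with $V\le m$ as in (3) and $\alpha$ as in (4). The numbers $\gamma_-\le 8\alpha L<\gamma_+$ are consecutive eigenvalues of $I-W$. The earlier results do not need our Assumption 3.

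| Work | Gradient at | Bound |
|---|---|---|
| D-RR [4] | average | $\frac{1}{((1-\lambda)^2mT^2)^{1/3}}+\frac1{(1-\lambda)T}$ |
| GT-RR [5], leading terms | average | $\left(\frac{1/n+1/m}{(1-\lambda)mT^2}\right)^{1/3}$ |
| Theorem 1, any network | agents | $\mathcal R+\gamma_-/\alpha+\alpha/\gamma_+$ |
| Theorem 2, vertex-transitive | agents | $\mathcal R+\gamma_-/\alpha$ |

### Contributions

We answer the first question positively for similar local objectives. It suffices that $\alpha L$ lie well inside *any* gap of the spectrum of $I-W$, not necessarily the first (Theorem 1). To our knowledge, this is the first nonconvex guarantee for D-RR that stays informative as $1-\lambda\to0$.

On vertex-transitive networks, only the eigenvalue just below the threshold matters (Theorem 2). The proof uses a structural fact: a gap of constant ratio anywhere in the spectrum of such a network forces a partition into well-connected clusters, however many there are (Lemma 2.2).

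We then show that both network terms in Table 1 are necessary (Theorem 3 and Proposition 1). This answers the second question: the worst networks have an eigenvalue of order $\alpha L$, and they need not be the least connected ones.

## 2. ALGORITHM AND THEORETICAL RESULTS

We stack the iterates as the rows of $X\in\mathbb R^{n\times d}$. We write $|\cdot|$ for the Euclidean norm, and set $\langle X,Y\rangle=\frac1n\sum_i x_i^\top y_i$ and $\|X\|^2=\langle X,X\rangle$. The matrix $\nabla F(X)$ has rows $\nabla f_i(x_i)$.

In each epoch, every agent independently draws a uniform permutation of its samples. Let $\nabla F_k(X)$ have rows $\nabla f_{i,j}(x_i)$, where $j$ is the sample that agent $i$ uses at step $k$. All agents start from the same point $x_0$, and D-RR [3] performs $K=mT$ steps

$$X^{k+1}=W\big(X^k-\alpha\nabla F_k(X^k)\big).\tag{2}$$

GT-RR [4] replaces $\nabla F_k(X^k)$ in (2) by a tracker $B^k$. The tracker equals $\nabla F_k(X^k)$ at the first step of an epoch, and $WB^{k-1}+\nabla F_k(X^k)-\nabla F_{k-1}(X^{k-1})$ at the other steps. Our results concern D-RR unless stated otherwise.

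The errors of the agents and of their average are

$$\mathcal E_{\rm ag}\triangleq\frac1{Kn}\sum_{k<K}\sum_{i=1}^n\mathbb E|\nabla f(x_i^k)|^2,\qquad \mathcal E_{\rm av}\triangleq\frac1K\sum_{k<K}\mathbb E|\nabla f(\bar x^k)|^2 .$$

The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

### 2.1. Assumptions

**Assumption 1** (Network). The matrix $W=[w_{ij}]$ is nonnegative, symmetric, stochastic and positive definite, and its graph is connected.

Positive definiteness can be enforced by passing to $(2I+W)/3$. The Laplacian $\mathcal L=I-W$ has eigenvalues $0=\gamma_1<\gamma_2\le\dots\le\gamma_n<1$, where $\gamma_2=1-\lambda$. We call $W$ *vertex-transitive* if any agent can be mapped to any other by a weight-preserving permutation. Rings, tori, hypercubes and undirected exponential graphs with their usual weights are examples.

**Assumption 2** (Smoothness). Each $f_{i,j}$ is $L$-smooth, and $\frac1n\sum_i(f_i(x_0)-\inf f_i)\le\Delta$.

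**Assumption 3** (Variance and Similarity). For all $i$ and $x$,
$$\frac1m\sum_j|\nabla f_{i,j}(x)-\nabla f_i(x)|^2\le\sigma^2,\qquad |\nabla f_i(x)-\nabla f(x)|\le\zeta .$$

Some similarity is needed for a gap-free result, since an almost isolated agent learns only about its own $f_i$.

### 2.2. Convergence Results

Let $\Gamma(s)$ be the largest eigenvalue of $\mathcal L$ that is at most $s$. Set $\gamma_-=\Gamma(8\alpha L)$, and let $\gamma_+$ be the next larger eigenvalue, or $\infty$ if there is none. Define

$$V\triangleq\frac1n\sum_{l=1}^n\min\Big\{m,\frac1{\gamma_l}\Big\},\qquad D\triangleq\Delta+\alpha^3KL^2\sigma^2V.\tag{3}$$

**Theorem 1** (General Networks). *Suppose Assumptions 1–3 hold and $\alpha\le1/(8mL)$. Then*

$$\mathcal E_{\rm ag}=\mathcal O\Big(\frac D{\alpha K}+\zeta^2+LD\Big[\frac{\gamma_-}{\alpha L}+\frac{\alpha L}{\gamma_+}\Big]\Big),\qquad \mathcal E_{\rm av}=\mathcal O\Big(\frac D{\alpha K}+\zeta^2+\frac{\alpha L^2D}{1-\lambda}\Big).$$

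**Remark 1.** The usual tuned step-size is

$$\alpha_*=\min\Big\{\frac1{8mL},\Big(\frac{\Delta}{L^2\sigma^2VK}\Big)^{1/3}\Big\}.\tag{4}$$

For $\alpha\le\alpha_*$ we have $D\le2\Delta$. At $\alpha=\alpha_*$, the first term is $\mathcal O\big(L\Delta/T+(L^2\Delta^2\sigma^2V/K^2)^{1/3}\big)$. If $r$ eigenvalues are at most $\gamma_-$, then $V\le mr/n+1/\gamma_+$, so the speedup of [5] appears with $n/r$ in place of $n$. The bracket in Theorem 1 is small whenever $\gamma_-\ll\alpha L\ll\gamma_+$, whatever the value of $1-\lambda$.

Theorem 1 rests on the following estimate, which does not require consensus.

**Lemma 2.1.** *Under the conditions of Theorem 1, there are random matrices $Y^k$ and $R^k$, $k<K$, such that*

$$\tfrac1\alpha\mathcal LY^k+W\nabla F(Y^k)=R^k,\tag{5}$$

$$\mathbb E\|X^k-Y^k\|^2\le2\alpha^2\sigma^2V,\qquad \mathbb E\langle Y^k,\mathcal LY^k\rangle=\mathcal O(\alpha D),\qquad\sum_{k<K}\mathbb E\|R^k\|^2=\mathcal O(D/\alpha).$$

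Symmetry removes the term with $\gamma_+$. Let $\zeta_\alpha=\zeta\min\{1,\alpha L/(1-\lambda)\}$.

**Theorem 2** (Vertex-Transitive Networks). *Under the conditions of Theorem 1, if $W$ is vertex-transitive, then*

$$\mathcal E_{\rm ag}=\mathcal O\Big(\frac D\alpha\Big[\frac1K+\gamma_-\Big]+\zeta_\alpha^2\Big).$$

*If $\gamma_-=0$, this bound holds for both $\mathcal E_{\rm ag}$ and $\mathcal E_{\rm av}$, without transitivity.*

For a partition of the agents, let $\Pi$ be the matrix that averages within each class. Write $\mathcal L=\mathcal L_{\rm in}+\mathcal L_{\rm out}$, where the two terms are the Laplacians of the edges within and between classes.

**Lemma 2.2.** *Let $W$ be vertex-transitive and satisfy Assumption 1. Let $\gamma_-<\gamma_+$ be consecutive eigenvalues of $\mathcal L$ with $\gamma_+\ge1280\gamma_-$. Then some partition satisfies*
$$\mathcal L_{\rm out}\preceq4\gamma_-I,\qquad \mathcal L_{\rm in}\succeq\tfrac12\gamma_+(I-\Pi).$$

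**Remark 2.** Partitioning theorems for general graphs [9, 10] need a gap that grows with the number of clusters. In Lemma 2.2 the required ratio is an absolute constant.

### 2.3. Lower Bounds

Let $\sigma>0$, let $\underline\lambda$ be the smallest eigenvalue of $W$, and set
$$\Lambda\triangleq\log\Big(\frac{e}{\alpha L\underline\lambda}\max\Big\{1,\frac{\sqrt{L\Delta}}\sigma\Big\}\Big).$$
A *homogeneous instance* is one that satisfies Assumptions 2 and 3 with $\zeta=0$.

**Theorem 3** (Error Floors). *Let $W$ be vertex-transitive and satisfy Assumption 1. Let $\alpha\le1/L$, and let $\gamma\in(0,c\alpha L]$ be an eigenvalue of $\mathcal L$. There is a homogeneous instance on which*

$$|\nabla f(x_i^k)|^2=\Omega\Big(\frac{\gamma\Delta}\alpha\Big),\qquad|\nabla f(\bar x^k)|^2=\Omega\Big(\frac{\alpha L^2\Delta}\gamma\Big)$$

*for every agent $i$, every outcome of the permutations, and all $k\ge k_0\triangleq C(\frac1\gamma+\frac\Lambda{\alpha L})$. The same holds for GT-RR if $m\gamma\le1/4$.*

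**Corollary 1.** *Let $W$ be as in Theorem 3, let $\alpha\le\alpha_*$, and let $\alpha LK\ge C\Lambda$. With suprema over homogeneous instances of any dimension,*

$$\Omega\Big(\frac\Delta\alpha\Big[\frac1K+\Gamma(c\alpha L)\Big]\Big)\le\sup\mathcal E_{\rm ag}\le\mathcal O\Big(\frac\Delta\alpha\Big[\frac1K+\Gamma(8\alpha L)\Big]\Big).$$

*If also $C/K\le1-\lambda\le c\alpha L$, then $\sup\mathcal E_{\rm av}=\Theta\big(\alpha L^2\Delta/(1-\lambda)\big)$.*

Transitivity cannot be dropped from Theorem 2. The star with edge weight $w$ has Laplacian eigenvalues $0$, $w$ and $nw$, and it attains the other network term of Theorem 1.

**Proposition 1.** *On the star, suppose that $w\le c\alpha L$, $C\alpha L\le nw\le1/2$, $n\ge\Lambda$ and $K\ge Cn^2w/(\alpha L)^2$. Then $\gamma_+=nw$, and some homogeneous instance has $\mathcal E_{\rm ag}=\Omega(\alpha L^2\Delta/\gamma_+)$.*

**Remark 3.** These conditions are compatible with $D\le2\Delta$. For example, fix a small $\alpha$ and let $n$ grow, with $w=1/(2n)$, $K=\Theta(n)$ and $\sigma^2$ a small multiple of $1/n$.

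**Remark 4.** The lower bounds are worst-case statements. The instances depend on $W$ and $\alpha$, and the agents share $f_i=f$ but hold different components. The trapping configurations resemble the twisted states of coupled oscillators [11]. Our proof reaches them through exact symmetry, and we do not claim that they are stable under perturbation.

## 3. RESULTS ON SPECIFIC NETWORKS

In this section $\zeta=0$.

**Two groups.** Split the agents into two equal groups, let $m\ge3$ and $\gamma\le1/4$, and take
$$W=\begin{pmatrix}1-\gamma/2&\gamma/2\\ \gamma/2&1-\gamma/2\end{pmatrix}\otimes\tfrac12\Big(I+\tfrac2n\mathbf 1\mathbf 1^\top\Big).$$
Then $1-\lambda=\gamma$, all later eigenvalues of $\mathcal L$ are at least $1/2$, and $V\le2m/n+2$. For fixed $L,\Delta,\sigma$ and $\alpha=\alpha_*$, Theorem 2 gives

$$\mathcal E_{\rm ag}=\mathcal O\Big(\frac1T+\frac1{(mnT^2)^{1/3}}+\frac1{(mT)^{2/3}}+\frac\gamma{\alpha_*}\Big).$$

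The spectral gap now appears in the numerator. In the regime of Corollary 1, with $C/K\le\gamma\le c\alpha L$,

$$\sup\mathcal E_{\rm ag}=\Theta\Big(L\Delta\,\frac\gamma{\alpha L}\Big),\qquad\sup\mathcal E_{\rm av}=\Theta\Big(L\Delta\,\frac{\alpha L}\gamma\Big).$$

Throughout this range, strengthening the link helps the average and hurts the agents by the same factor. Bounding the agents' error through the average loses a factor of order $(\alpha L/\gamma)^2$.

**Rings.** With weight $1/8$ on each neighbor, the eigenvalues of $\mathcal L$ are $\frac12\sin^2(\pi l/n)$. Consecutive nonzero values differ by a factor of at most four, so $\Gamma(s)\ge s/4$ for $1-\lambda\le s\le1$. The ring therefore has no second gap to exploit. In the regime of Corollary 1, $\sup\mathcal E_{\rm ag}=\Theta(L\Delta)$ whenever $1-\lambda\le c\alpha L$.

Tuning does not repair this on a large ring. Fix $L,\Delta,\sigma$, and let $n^2\ge K$ and $\alpha\le1/L$. If $\alpha LK$ exceeds a large multiple of $\log K$, Theorem 3 gives $\sup\mathcal E_{\rm ag}=\Omega(1)$. Otherwise, (11) below gives $\sup\mathcal E_{\rm ag}=\Omega(1/\log K)$. Agents that never communicate would converge at the polynomial rate of [1].

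## 4. PROOFS

### 4.1. Proof of Lemma 2.1

We subtract the accumulated shuffling noise, in the spirit of [1], and then use a penalized objective, as in [8].

Let $k'$ be the first step of the epoch containing $k$, and let $\xi^k=\nabla F_k(X^{k'})-\nabla F(X^{k'})$. Define
$$Z^0=0,\qquad Z^{k+1}=W(Z^k-\alpha\xi^k),\qquad Y^k=X^k-Z^k .$$

*Noise.* We account for each eigenvalue separately, as [7] does for SGD. Let $q$ be a unit eigenvector of $\mathcal L$ with eigenvalue $\gamma$. Then
$$q^\top Z^k=-\alpha\sum_iq_i\sum_sa_s\xi_i^s,$$
where $a_s=(1-\gamma)^{k-s}$ for $s<k$ and $a_s=0$ otherwise.

Group the terms by agent and epoch. Given the past, the groups of an epoch are centered and independent, so all groups are uncorrelated. Within a group, the $\xi_i^s$ are exchangeable and sum to zero. Hence, summing over one epoch,
$$\mathbb E\Big|\sum_sa_s\xi_i^s\Big|^2\le\frac m{m-1}\sigma^2\sum_s(a_s-\bar a)^2,$$
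where $\bar a$ is the mean of $a_s$ over that epoch.

The total of $\sum_s(a_s-\bar a)^2$ over all epochs is at most $\sum_sa_s^2\le1/\gamma$. It is also at most $m$. Indeed, an epoch contributes at most $m/4$ times the squared oscillation of $a_s$ on it, and these oscillations are at most 1 and sum to at most 2. Averaging over an eigenbasis gives $\mathbb E\|Z^k\|^2\le2\alpha^2\sigma^2V$.

*Descent.* We have $Y^{k+1}=W(Y^k-\alpha\nabla F(Y^k)-\alpha e^k)$, where
$$e^k=\big[\nabla F_k(X^k)-\nabla F_k(X^{k'})\big]+\big[\nabla F(X^{k'})-\nabla F(Y^k)\big].$$
By smoothness, $\|e^k\|\le2L\|Y^k-Y^{k'}\|+L\|Z^k\|+2L\|Z^{k'}\|$.

Let $\delta^k=Y^{k+1}-Y^k$, and let $S_N=\sum_{k<N}\mathbb E\|\delta^k\|^2$ for $N\le K$. Since $\sum_{k<N}\mathbb E\|Y^k-Y^{k'}\|^2\le m^2S_N$ and $\alpha mL\le1/8$,

$$\sum_{k<N}\mathbb E\|e^k\|^2\le\frac{S_N}{8\alpha^2}+36K\alpha^2L^2\sigma^2V.\tag{6}$$

Put $A=(W^{-1}-I)/\alpha\succeq\mathcal L/\alpha$, and define
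$$J(Y)=\frac1n\sum_i\big(f_i(y_i)-\inf f_i\big)+\frac12\langle Y,AY\rangle .$$
Then $J(Y^0)\le\Delta$ and $\nabla F(Y^k)+AY^{k+1}=-\delta^k/\alpha-e^k$. Smoothness of the first part of $J$ and convexity of the second give

$$J(Y^{k+1})-J(Y^k)\le-\langle\delta^k/\alpha+e^k,\delta^k\rangle+\tfrac L2\|\delta^k\|^2\le-\tfrac1{2\alpha}\|\delta^k\|^2+\alpha\|e^k\|^2 .$$

Summing and using (6), we get $\mathbb EJ(Y^N)+\frac3{8\alpha}S_N\le36D$. The second estimate follows because $\langle Y,\mathcal LY\rangle\le2\alpha J(Y)$. Finally, (5) holds with $R^k=-\delta^k/\alpha-We^k$. The third estimate then follows from (6) and $S_K=\mathcal O(\alpha D)$. ∎

### 4.2. Proof of Theorem 1

Fix $k$ and drop it from the notation. Let $G$ have rows $\nabla f(y_i)$, and let $Q=\langle Y,\mathcal LY\rangle$. Since $L^2\mathbb E\|X-Y\|^2\le2D/(\alpha K)$, it suffices to bound $\|G\|$. Define $\kappa=\|R\|+\frac2\alpha\sqrt{\gamma_-Q}$. By Lemma 2.1,

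$$\frac1K\sum_{k<K}\mathbb E\kappa^2=\mathcal O\Big(\frac D\alpha\Big[\frac1K+\gamma_-\Big]\Big).\tag{7}$$

Let $P$ be the projector onto the eigenvectors of $\mathcal L$ with eigenvalues at most $\gamma_-$. Since $\gamma_-\le1/2$, we have $W\succeq I/2$ on the range of $P$. Also $\|P\mathcal LY\|^2\le\gamma_-Q$. Applying $P$ to (5) therefore gives $\|PG\|\le\zeta+\kappa$.

For the remaining part, note that every row of $G$ is obtained from the corresponding row of $Y$ by the same $L$-Lipschitz map. Thus

$$\gamma_+\|(I-P)G\|^2\le\langle G,\mathcal LG\rangle=\frac1{2n}\sum_{i,j}w_{ij}|\nabla f(y_i)-\nabla f(y_j)|^2\le L^2Q .$$

(If $\gamma_+=\infty$, then $P=I$ and this step is not needed.) Together with (7) and $\mathbb EQ=\mathcal O(\alpha D)$, this bounds $\mathcal E_{\rm ag}$.

For $\mathcal E_{\rm av}$, use
$$|\nabla f(\bar x)|\le\|G\|+L\sqrt{Q/\gamma_2}+L\|X-Y\|,$$
and note that $\gamma_-/\alpha$ and $\alpha L^2/\gamma_+$ are both $\mathcal O(\alpha L^2/\gamma_2)$. ∎

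### 4.3. Proof of Lemma 2.2

Let $P$ be the projector onto the eigenvalues at most $\gamma_-$, and let $r$ be its rank. By transitivity, $P_{ii}=p\triangleq r/n$. Define
$$\phi_i=Pe_i/\sqrt p,\qquad a_{ij}=\phi_i^\top\phi_j=P_{ij}/p,\qquad M_{ij}=\phi_i(j)^2=pa_{ij}^2 .$$
The $\phi_i$ are unit vectors, so $M$ is symmetric and stochastic. Since $\mathcal LP\preceq\gamma_-P$,

$$\sum_jw_{ij}(1-a_{ij})=(\mathcal LP)_{ii}/p\le\gamma_-.\tag{8}$$

*Step 1: $M$ nearly fixes the range of $P$.* Let $u=Pu$, and let $U$ have rows $u_i\phi_i$. Then $\|U\|_F^2=|u|^2$ and $\|PU\|_F^2=u^\top Mu$. Moreover,
$$|u_i\phi_i-u_j\phi_j|^2\le(u_i-u_j)^2+(u_i^2+u_j^2)(1-a_{ij}).$$
Using (8) and $u^\top\mathcal Lu\le\gamma_-|u|^2$, we obtain

$$u^\top(I-M)u=\|(I-P)U\|_F^2\le\frac1{2\gamma_+}\sum_{i,j}w_{ij}|u_i\phi_i-u_j\phi_j|^2\le\frac{2\gamma_-}{\gamma_+}|u|^2\le\frac{|u|^2}{640}.\tag{9}$$

*Step 2: the partition.* By (9), $\operatorname{tr}((I-M)P)\le r/640$. The diagonal entries of $(I-M)P$ are equal by transitivity, so $\sum_jM_{ij}(1-a_{ij})\le1/640$ for every $i$. Let $N_i=\{j:a_{ij}\ge39/40\}$. Markov's inequality gives $\sum_{j\notin N_i}\phi_i(j)^2\le1/16$.

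If $N_i$ and $N_j$ are disjoint, the Cauchy–Schwarz inequality gives $a_{ij}\le1/2$. If they intersect, the triangle inequality gives $|\phi_i-\phi_j|^2\le1/5$, that is, $a_{ij}\ge9/10$. Chaining two pairs of the second kind gives an inner product of at least $3/5$. Hence $a_{ij}>1/2$ is an equivalence relation, and we take its classes as the partition.

By (8), each agent puts weight at most $2\gamma_-$ outside its class. Therefore $\mathcal L_{\rm out}\preceq4\gamma_-I$.

*Step 3: counting the classes.* The class $S$ of agent $i$ contains $N_i$, so $p|S|\ge\sum_{j\in S}M_{ij}\ge15/16$. If $u=Pu$ and $\Pi u=0$, then
$$u^\top(I-M)u\ge\frac{0.81p}2\sum_S\sum_{i,j\in S}(u_i-u_j)^2\ge\frac34|u|^2,$$
and (9) forces $u=0$. Hence $\operatorname{rank}\Pi\ge r$.

By Weyl's inequality, the $(r+1)$-th smallest eigenvalue of $\mathcal L_{\rm in}$ is at least $\gamma_+-4\gamma_-\ge\gamma_+/2$. Since $\mathcal L_{\rm in}\Pi=0$, the kernel of $\mathcal L_{\rm in}$ is exactly the range of $\Pi$, and the claim follows. ∎

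### 4.4. Proof of Theorem 2

If $\gamma_->0$, then $\zeta\le8\zeta_\alpha$. If $\gamma_+=\infty$ or $\gamma_+<1280\gamma_-$, then $\gamma_->0$ and $\alpha L^2/\gamma_+\le20\gamma_-/\alpha$, so Theorem 1 suffices.

Otherwise, take the partition from Lemma 2.2. When $\gamma_-=0$, take the partition with a single class, which has the same properties on every network.

Let $G_0$ have rows $\nabla f((\Pi Y)_i)$, so that $\Pi G_0=G_0$. Let $H=\nabla F(\Pi Y)-G_0$, so that $\|H\|\le\zeta$, and let $q=\|Y-\Pi Y\|$. Since $WG_0=G_0-\mathcal L_{\rm out}G_0$, equation (5) becomes

$$\tfrac1\alpha\mathcal L_{\rm in}Y+G_0=-WH+\big(R-\tfrac1\alpha\mathcal L_{\rm out}Y\big)+\mathcal L_{\rm out}G_0-W\big(\nabla F(Y)-\nabla F(\Pi Y)\big).\tag{10}$$

Let $N$ be the norm of the left side. Its two terms are orthogonal, so
$$\|G_0\|\le N,\qquad Lq\le\frac{2\alpha L}{\gamma_+}N\le\frac N4 .$$
On the right side, $\|\mathcal L_{\rm out}Y\|^2\le4\gamma_-Q$. Hence $N\le\zeta+\kappa+(4\gamma_-+\frac14)N$. As $\gamma_-\le1/1280$, we get $N\le2(\zeta+\kappa)$. Thus $\|G\|\le\|G_0\|+Lq=\mathcal O(\zeta+\kappa)$, and (7) settles the case $\gamma_->0$.

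If $\gamma_-=0$, then $\gamma_+=1-\lambda$, and the same inequalities give $Lq\le4\zeta_\alpha+\kappa$. In this case $\Pi WH=0$, so applying $\Pi$ to (10) yields $|\nabla f(\bar y)|=\|G_0\|\le\kappa+Lq$. Both claims now follow from (7). ∎

### 4.5. Proof of Theorem 3

The instance has three parts. A scalar $s$ acts as a clock. The first two steps turn the sampling noise into a small displacement along an eigenspace of $W$, which then grows until averaging balances the gradient. Finally, a ridge rises at the average iterate, in a region that no agent visits.

*Normalization.* The functions below have smoothness constant and initial gap at most an absolute constant $C_0\ge2$. Rescaling $x$ and $f$ preserves $\alpha L$ and $\sigma^2/(L\Delta)$, so we may assume $L=\Delta=C_0$. Then $\alpha\le1/2$. For small $c$, we have $\rho\triangleq\sqrt{\alpha/\gamma}\ge4$ and $\mu\triangleq1-\gamma\ge15/16$. Set
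$$\tau=C_1(\rho^2+\Lambda),\qquad\epsilon=\tau^{-1/2}\le1/\rho,\qquad\eta=\alpha\epsilon,\qquad\nu=c_1\min\{1,\sigma\},$$
where $C_1$ is a large and $c_1<1/8$ a small absolute constant.

Let $\Phi$ be the projector onto the eigenspace of $\gamma$, scaled so that its rows $\phi_i$ are unit vectors. This is possible by transitivity. We have $W\Phi=\mu\Phi$ and $\sum_i\phi_i=0$.

By the Schur product theorem, the entrywise square satisfies $W\circ W\succeq\underline\lambda^2I$. Let $\psi_l$ be the rows of $\underline\lambda^2(W\circ W)^{-1}\Phi$. They have equal norms by transitivity, so $|\psi_l|\le1$. By construction, $\sum_lw_{il}^2\psi_l=\underline\lambda^2\phi_i$.

*The instance.* Write $x=(s,u,v)\in\mathbb R\times(\mathbb R^2)^n\times\mathbb R^n$, with blocks $u_{[l]}\in\mathbb R^2$. Let $x_0=0$ and $x_*=(\eta,0,0)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/8]$ and 0 on $[1/4,\infty)$. Let $\omega_1,\dots,\omega_m\in\mathbb R^2$ be unit vectors with zero sum. Define

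$$\begin{aligned}
h(s)&=\min\{\epsilon,(2/\epsilon-s)_+\},\qquad p(z)=\min\{z,1/\rho,(2\rho-z)_+\},\\
f_{\rm seed}(x)&=-\eta^{-1}\theta(|x-x_*|/\eta)\textstyle\sum_l|u_{[l]}|^2\,\psi_l^\top v,\\
f_{\rm ridge}(x)&=\rho^2\big(1-\theta(\epsilon s/4)\big)\,\theta(|v|/\rho)\,(1+e_1^\top v/\rho),\\
f(x)&=-\textstyle\int_0^sh-\int_0^{|v|}p+f_{\rm seed}(x)+f_{\rm ridge}(x),\\
f_{i,j}(x)&=f(x)+\nu\eta\,\theta(|x|/\eta)\,\omega_j^\top u_{[i]} .
\end{aligned}$$

Since $\sum_j\omega_j=0$, we have $f_i=f$. The first two terms of $f$ are 1-smooth and at least $-2$. The seed term is a cubic form of norm $\mathcal O(1/\eta)$ cut off at radius $\eta/4$, so its Hessian is $\mathcal O(1)$ and its size is at most $\eta^2$. The ridge is nonnegative, and its Hessian is $\mathcal O(1)$ because $\epsilon\rho\le1$. The noise term $f_{i,j}-f$ has Hessian $\mathcal O(\nu)$ and gradient $\mathcal O(\nu\eta)$, which is at most $\sigma$ for small $c_1$. None of these bounds depends on $n$, and $f(0)=0$. Hence the instance is homogeneous.

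*The first two steps.* After the first step, agent $i$ has $s=\eta$, $v=0$ and $|u_{[l]}|=\alpha\nu\eta\,w_{il}$, whichever samples were drawn. At this point the noise term vanishes, and the cutoff in $f_{\rm seed}$ equals 1. Since $v=0$, the gradient of $f_{\rm seed}$ has only a $v$-component. It equals $-\beta\phi_i$, where $\beta=\alpha^2\nu^2\eta\underline\lambda^2$. After the second step, agent $i$ therefore has $s=2\eta$ and $v=z_2\phi_i$, with $z_2=\mu\alpha\beta\le1/\rho$.

*Growth.* Suppose for now that the ridge has zero gradient at all agents. Then they share the same clock $s^k$, which is nondecreasing and equals $k\alpha\epsilon$ until it exceeds $1/\epsilon$. In particular, the seed and noise terms never act again. Agent $i$ has $v=z_k\phi_i$, where
$$z_{k+1}=\mu(z_k+\alpha b_k),\qquad k\ge2,$$
and $b_k=p(z_k)$. To cover GT-RR as well, we use only that $p(z_k)/2\le b_k\le p(z_k)$.

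Since $\alpha/\rho=\gamma\rho$, the inequality $z_k\le\rho$ implies $z_{k+1}\le\rho$. If $z_k\le\rho/3$, then $z_k/\rho^2\le p(z_k)/3$, and so
$$z_{k+1}-z_k\ge\alpha\Big(\tfrac{15}{32}p(z_k)-z_k/\rho^2\Big)\ge\tfrac\alpha8\min\{z_k,1/\rho\}.$$
If $z_k\in[\rho/3,\rho]$, then $z_{k+1}\ge\mu(\rho/3+\alpha/(2\rho))\ge\rho/3$.

Consequently, $p(z_k)$ is nondecreasing in $k$, and $z_k\in[\rho/3,\rho]$ for all $k\ge k_1$, where
$$\alpha k_1=\mathcal O\big(\rho^2+\log(1/z_2)\big)=\mathcal O(\rho^2+\Lambda+\log\tau).$$
For large $C_1$, we have $\alpha k_1\le\tau/2$. Thus $\epsilon s^k\le1/2$ up to step $k_1$, and $|v|\ge\rho/3$ from then on. In both cases the ridge has zero gradient, which justifies the supposition by induction.

*The floors.* For $k\ge\tau/\alpha$, each agent has $|\nabla_vf|^2=1/\rho^2=\gamma/\alpha$. The average iterate has $v=0$ and $\epsilon s\ge1$, so there $|\nabla_vf|^2=\rho^2=\alpha/\gamma$. Undoing the scaling proves the claim for D-RR.

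*GT-RR.* The first step and the clock are unchanged, and $u$ plays no role after the second step. Put $p_0=0$, $p_1=\beta$, and $p_k=p(z_k)$ for $k\ge2$. The $v$-component of the tracker of agent $i$ is $-b_k\phi_i$, where
$$b_k=p_k-\gamma\sum_{k'\le j<k}\mu^{k-1-j}p_j .$$
So $b_1=\beta$, and $z_2$ is as before. Note that $\gamma\beta\le p_2/15$. If $p_2\le\dots\le p_k$, it follows that
$$p_k\ge b_k\ge(1-m\gamma-\tfrac1{15})p_k\ge p_k/2 .$$
The growth argument then gives $p_{k+1}\ge p_k$, which closes the induction. ∎

### 4.6. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The upper bounds follow from Theorems 1 and 2 with $D\le2\Delta$. In the normalization above, the noiseless function $-\int_0^sh$ with $\epsilon^{-2}=\max\{1,\alpha K\}$ has gradient norm $\epsilon$ at all $K$ iterates. Hence, on every network,

$$\sup\mathcal E_{\rm ag}=\Omega\big(\min\{L\Delta,\ \Delta/(\alpha K)\}\big).\tag{11}$$

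Let $\gamma=\Gamma(c\alpha L)$. If $\gamma K$ exceeds a large constant, then $k_0\le K/4$ and Theorem 3 gives the lower bound. Otherwise (11) gives it. For $\mathcal E_{\rm av}$, apply Theorem 3 with $\gamma=1-\lambda$. ∎

*Proposition 1.* We use the construction above with $\gamma=w$ and three changes.

1. The vectors $\phi_i$ are unit vectors at the leaves and zero at the hub. We divide the $\psi_l$ by $\sqrt n$ to keep $|\psi_l|\le1$.
2. We take $\epsilon=\rho/n$, so that $\tau\triangleq\epsilon^{-2}=n\cdot nw/\alpha$. By hypothesis, $\tau$ exceeds a large multiple of $\rho^2+\Lambda+\log n$.
3. We replace the ridge by $\rho^2\theta(|v|/\rho)\,g\big((s-\frac1{2\epsilon})/\rho\big)$, where $g(0)=0$ and $g'(t)=\min\{t_+,(2-t)_+\}$.

As before, the leaves never feel the ridge. The hub stays at $v=0$. The vector $S$ of clocks follows $S\mapsto W(S+\alpha b(S))$, where $b_i=h(s_i)$ at a leaf and $b_i=h(s_i)-\rho g'\big((s_i-\frac1{2\epsilon})/\rho\big)$ at the hub. This map is order-preserving because $\alpha\le1/2$. In particular, the clocks never decrease, so the seed and noise terms again act only once.

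The vector $b^*$ with entries $\epsilon$ at the leaves and $\epsilon-\rho$ at the hub is an eigenvector of $\mathcal L$ with eigenvalue $nw$. Let
$$S^*=t\mathbf 1+\frac{\alpha(1-nw)}{nw}\,b^*,$$
with $t$ chosen so that the hub's entry is $\frac1{2\epsilon}+\rho$. All entries of $S^*$ lie in $[0,\frac1{2\epsilon}+2\rho]\subseteq[0,1/\epsilon]$. Hence $b(S^*)=b^*$, and $S^*$ is a fixed point.

By monotonicity, no clock ever exceeds $1/\epsilon$. Summing the updates of the mean clock gives
$$\frac\alpha n\sum_{k<K}\big((n-1)\epsilon-\partial_sf(x_{\rm hub}^k)\big)\le\frac1\epsilon .$$
Since $\alpha K\ge3\tau$ and $n\ge3$, the time average of $\partial_sf(x^k_{\rm hub})$ is at least $\rho/3$. Jensen's inequality gives $\mathcal E_{\rm ag}\ge\rho^2/(9n)=\alpha/(9nw)$, and undoing the scaling proves the claim. ∎

## 5. CONCLUSION

For similar local objectives, the agents in D-RR can be nearly stationary without being in consensus. Their error is governed by the eigenvalues of the network Laplacian nearest to $\alpha L$, and on vertex-transitive networks by the nearest one from below. The average iterate can be far more sensitive to the network than the agents are. Our results are for constant step-sizes and communication at every step, and for GT-RR we proved only the lower bound. A matching upper bound for GT-RR, and the case of several gradient steps between communications studied experimentally in [5], remain open.
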